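# Key Entropy of Decentralized Secure Aggregation with Heterogeneous Security and Short Inputs: Tight Bounds for Threshold Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation, $K$ users each broadcast one message and all recover the sum of their inputs, while prescribed sets of inputs stay perfectly hidden from prescribed coalitions. Li, Zhang and Caire found the optimal source key rate for independent uniform inputs. In their fractional case it equals $a^*+b^*$, where $a^*$ counts the protected users and $b^*$ is the value of a linear program over the other $n$ users. Their scheme uses a large input alphabet, and we study what replaces $b^*$ for short inputs. For one-bit inputs, the minimum key length is given exactly by the integer version of the program, but the minimum key entropy can be far smaller. If the collusion constraint on the $n$ users is a threshold $t$, with $t/\sqrt n\to\infty$, this entropy is
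$$a^*-1+(1+o(1))\,n\,h\Big(\tfrac{1-\sqrt{1-\theta^2}}{2}\Big),\qquad \theta=\tfrac{t+1}{n},$$
where $h$ is the binary entropy function. For $\ell$-bit inputs in characteristic two and thresholds $t\le n/2$, we determine the entropy within an absolute constant factor for every $\ell$. The converses allow nonlinear schemes and messages of any length.

## I. Introduction

Federated learning and federated analytics let many users compute a joint statistic while their data stay local. In the decentralized form there is no server, and every user decodes the aggregate. Some tasks aggregate long model updates. Others collect a few bits from each of a very large number of users.

Information-theoretic secure aggregation asks how much correlated randomness such a computation needs. Protecting all $K$ inputs costs $K-1$ key symbols per input symbol, with a server [2] or without one [3]. Li, Zhao and Sun [4] showed that protecting only prescribed sets of inputs can be much cheaper, and expressed the optimal rate through a linear program. Li, Zhang and Caire [1] solved the decentralized version. Later work treats several servers [5], leakage [6] and interaction [7]. These results concern rates, with the input size left free.

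The rate in [1] is exactly optimal, so what remains to be improved is the input size at which it holds. The fractional scheme of [1] splits each input into symbols of a large field and gives some users keys shorter than an input. A single bit cannot be split in this way. A nonuniform key can still carry a fraction of a bit of entropy, however, and the converse of [1] does not rule out reaching the same rate with such keys. We determine how far they can go.

Our contributions concern the fractional case of [1].

- For one-bit inputs and arbitrary security and collusion sets, the minimum key length is the value of the program of [1] with integrality imposed.
- For arbitrary security and collusion sets, we bound the key entropy from below by a convex program over the integer hull. For one-bit inputs and weighted threshold collusion, we attain this bound up to a factor $1+\epsilon$ and an additive $O_\epsilon(\log^2 K)$.
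- For thresholds of at most half the unprotected users, in characteristic two, we find the order of the key entropy at every input length.

For example, protecting one bit against $\sqrt K$ users takes $\Theta(\log K)$ bits of key entropy. The rate of [1] is $1+o(1)$ here, and linear schemes need about $\sqrt K$ bits.

Several ingredients come from earlier work. Entropy as a measure of a dealer's randomness was studied in [8], and our bound on key length uses a halving argument of the kind in [9]. The link between secret sharing and dual polynomials is from [10]. Our one-bit scheme reweights the dual polynomial of Bogdanov, Mande, Thaler and Williamson [11], with a test function in the spirit of [12]. Our scheme for longer inputs starts from a variant of Špalek's dual polynomial [13].

The entropy converse was suggested by quantum algorithms that guess a string and correct their mistakes [14], [15]. For binary shares and $t\gg\sqrt n$, the order of the one-bit bound can also be deduced from [14] by the polynomial method [16]. Our proof uses the Schwarz lemma instead, and gives the sharp constant for all share alphabets. Known bounds on individual share sizes [17] and on the entropy of $t$-wise independent variables [18] address different quantities.

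## II. Problem Statement and Definitions

We use the model of [1]. There are $K\ge3$ users. User $k$ holds an input $W_k$ and a key $Z_k$. The inputs are independent and uniform on $\mathbb F_q^L$. The keys are functions of a finite-valued source key $Z_\Sigma$, which is independent of the inputs. User $k$ broadcasts a function $X_k$ of $(W_k,Z_k)$.

Write $W_\Sigma=\sum_kW_k$, $X=(X_k)_{k\in[K]}$ and $W_A=(W_k)_{k\in A}$. For a real vector $c$, write $c(A)=\sum_{k\in A}c_k$. Logarithms are binary. We put $Q=q^L$ and $\ell=\log Q$, so $\ell=1$ means one-bit inputs.

The security sets $\boldsymbol{\mathcal S}$ and the collusion sets $\boldsymbol{\mathcal T}$ are nonempty families of subsets of $[K]$, closed under taking subsets. The union $\mathcal S_0$ of the security sets is nonempty. A *coalition* is a set $C=T\cup\{u\}$ with $T\in\boldsymbol{\mathcal T}$ and $u\in[K]$. For every user $u$, every $S\in\boldsymbol{\mathcal S}$ and every coalition $C$, we require
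$$\text{[Correctness]}\qquad H(W_\Sigma\mid X,W_u,Z_u)=0,\tag{1}$$
$$\text{[Security]}\qquad I(W_S;X\mid W_\Sigma,W_C,Z_C)=0.\tag{2}$$

For fixed $q$ and $L$, the optimal *key length* and *key entropy* are
$$H_0^*=\min\log|\operatorname{supp}Z_\Sigma|,\qquad H^*=\inf H(Z_\Sigma).$$
Both are taken over all schemes, with no limit on message length. The rate in [1] is defined through length, and its converse bounds entropy. Entropy is within two bits of the least expected number of fair coin flips with which the dealer can generate the key [19]. If the keys are linear functions of a uniform seed, they are uniform on their support, so their entropy is at least $H_0^*$.

### A. Auxiliary Definitions

A *constraint set* is a union $S\cup C$ of a security set and a coalition. Nonempty subsets of coalitions are coalitions, and the same holds for constraint sets.

**Definition 1 (Fractional case [1]).** The total security set $\overline{\mathcal S}$ consists of $\mathcal S_0$ and every user $j$ for which $[K]\setminus\{j\}$ is a constraint set. An instance is *fractional* if $\overline{\mathcal S}\ne[K]$ and the constraint sets containing $\overline{\mathcal S}$ cover $[K]$.

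This is the "otherwise" case of [1, Theorem 1]. In it, $[K]$ is not a constraint set. Put $a^*=|\overline{\mathcal S}|$. We call the other $n=K-a^*$ users *helpers* and label them $1,\dots,n$.

**Definition 2 (Exposed sets).** Let
$$\mathcal A=\{A\subseteq[n]:\ \overline{\mathcal S}\cup A\text{ is a constraint set}\}.$$
A fractional instance has *threshold* $t$ if $\mathcal A=\{A:|A|\le t\}$. It has a *weighted threshold* if $\mathcal A=\{A:c(A)\le c_0\}$ for some costs $c_k\ge0$ and budget $c_0$.

By [1, Theorem 1 and Lemma 5], the optimal key rate of a fractional instance is $a^*+b^*$, where
$$1+b^*=\min\big\{b([n]):\ b\ge0,\ \ b([n]\setminus A)\ge1\ \ \forall A\in\mathcal A\big\}.\tag{3}$$
The feasible $0/1$ vectors are the indicators $\mathbf 1_B$ with $B\notin\mathcal A$. The integer counterpart of $b^*$ is therefore
$$t^*=\min_{B\notin\mathcal A}|B|-1 .$$
With threshold $t$, we have $b^*=t/(n-t)$ and $t^*=t$.

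**Example 1.** Example 2 of [1] has $a^*=2$, $n=4$ and threshold $2$. Its optimal rate is $3$.

**Example 2.** Protect a fixed set of $a^*$ users jointly, and let each user collude with any $t-1$ others, where $1\le t\le K-a^*-2$. This instance has threshold $t$.

More generally, let $\mathcal A$ be any subset-closed family on $[n]$ that contains all singletons and no set of size $n-1$. It arises from $K=n+2$, $\boldsymbol{\mathcal S}=\{\emptyset,\{n+1\},\{n+2\}\}$ and $\boldsymbol{\mathcal T}=\mathcal A$.

**Definition 3 (Entropy program).** For $\theta\in[0,1]$ and $x\in[0,1]^n$, let
$$\mathcal E(\theta)=h\Big(\frac{1-\sqrt{1-\theta^2}}2\Big),\qquad F(x)=\sum_{k=1}^n\mathcal E(x_k).$$
Let $\mathcal P=\operatorname{conv}\{\mathbf 1_B:B\notin\mathcal A\}$ and $e^*=\min_{x\in\mathcal P}F(x)$.

The function $\mathcal E$ also occurs in entanglement theory [20]. It increases from $0$ to $1$ and is strictly convex. Indeed, if $\sqrt{1-\theta^2}=\tanh v$, then $\mathcal E'(\theta)=v/(\sinh v\,\ln2)$, which increases with $\theta$. We will also use
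$$\mathcal E(\theta)\ge h(\theta^2/4)\ge\frac{\theta^2}2\log\frac2\theta.\tag{4}$$

**Definition 4 (Sharing).** A finite-valued vector $Y=(Y_1,\dots,Y_n)$ is an *$\mathcal A$-sharing* of $V$ if $V$ is uniform on $Q$ values, is a function of $Y$, and is independent of $Y_A$ for each $A\in\mathcal A$. It is *additive* if $Y_k\in\mathbb F_q^L$ and $V=\sum_kY_k$.

## III. Result

**Theorem 1.** For every fractional instance and all $q,L$,
$$H_0^*\ge a^*\ell+t^*.$$
Equality holds when $\ell=1$.

**Theorem 2.** Consider a fractional instance.

(a) For all $q$ and $L$, $\ H^*\ge(a^*-1)\ell+e^*$.

(b) Let $\ell=1$ and $\epsilon>0$. Suppose $x\in[0,1]^n$ and $\beta\ge0$ satisfy $\beta\cdot x>\beta(A)$ for all $A\in\mathcal A$. Then
$$H^*\le a^*-1+(1+\epsilon)F(x)+C_\epsilon(1+\|x\|_2)\log n,$$
where $C_\epsilon$ depends only on $\epsilon$.

(c) If $\ell=1$ and the instance has a weighted threshold, then for every $\epsilon>0$,
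$$e^*\le H^*-(a^*-1)\le(1+\epsilon)e^*+O_\epsilon(\log^2n).$$

**Theorem 3.** Consider a fractional instance with threshold $t\le n/2$, and let $q$ be a power of two. Then, with absolute constants,
$$H^*-(a^*-1)\ell=\Theta(\Phi),\qquad \Phi=\ell+\log t+\frac{\ell\,\log(n/t)}{\log(1+\ell n/t^2)}.$$
The lower bound holds for every $q$.

All upper bounds are attained with messages of $L$ symbols, which is the optimal communication rate [1].

Part (c) of Theorem 2 follows from (a) and (b). Every $x\in\mathcal P$ has $c\cdot x>c_0$, so (b) applies to the minimizer with $\beta=c$. By (4), $\|x\|_2\le\sqrt{2e^*}$, and the arithmetic–geometric mean inequality absorbs the error term.

**Corollary 1.** For one-bit inputs and threshold $t$, as $t/\sqrt n\to\infty$,
$$H^*=a^*-1+(1+o(1))\,n\,\mathcal E\Big(\frac{t+1}n\Big).$$

*Proof.* Put $\theta=(t+1)/n$. By convexity and monotonicity, $F$ is minimized on $\mathcal P$ at $x=\theta\mathbf 1$. Apply Theorem 2(a) and (b) with $\beta=\mathbf 1$. We have $\|x\|_2=\theta\sqrt n\to\infty$ and $\log n=2\log\|x\|_2+2\log(1/\theta)$. By (4), the error term is $o(F(x))$ for each fixed $\epsilon$. ∎

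The table compares the three costs for one protected user and one-bit inputs.

| Threshold | Rate of [1] | Key length $H_0^*$ | Key entropy $H^*$ |
|---|---|---|---|
| $2\le t\le\sqrt n$ | $1+o(1)$ | $t+1$ | $\Theta(\log t)$ |
| $\sqrt n\ll t\ll n$ | $1+o(1)$ | $t+1$ | $(1+o(1))\frac{t^2}{2n}\log\frac nt$ |
| $t=n/2$ | $2$ | $n/2+1$ | $(0.3545\ldots+o(1))\,n$ |

The next corollary gives the largest one-bit cost compatible with a given value of (3), over arbitrary security and collusion sets.

**Corollary 2.** Fix $b>0$ and put $\theta=b/(1+b)$. Over fractional instances with $n$ helpers, $b^*\le b$ and $\ell=1$, as $n\to\infty$,
$$\sup(H_0^*-a^*)=(\theta+o(1))n,\qquad \sup(H^*-a^*)=(\mathcal E(\theta)+o(1))n .$$

*Proof.* An optimal solution $\beta$ of (3) has $\beta(A)\le\theta\beta([n])$ for all $A\in\mathcal A$. Its $t^*$ largest coordinates form an exposed set, so $t^*\le\theta n$. Theorem 2(b) applies to $x=(\theta+1/n)\mathbf 1$ for large $n$. Threshold $\lfloor\theta n\rfloor$ gives the matching lower bounds. ∎

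Since $\mathcal E(\theta)<\theta$ on $(0,1)$, linear keys are suboptimal in this worst case for every $b$.

## IV. Converse Proofs

### A. Converse Proof of Example 1

We first show how the lemmas below apply to Example 1 with $\ell=1$. Condition on the messages of the two protected users and on one of their inputs. By Lemma 1, the four helper keys then form a sharing $Y$ of the other input. Moreover, $H(Z_\Sigma)$ is at least $1$ plus the average entropy of this sharing.

The argument of [1] shows that the numbers $H(Y_k\mid Y_{<k})$ are feasible for (3), which gives $H(Y)\ge2$. Lemma 4 gives more. There are numbers $x_k$ with $H(Y_k\mid Y_{<k})\ge\mathcal E(x_k)$ that satisfy the *integer* constraint $x_1+\dots+x_4\ge3$. Hence
$$H^*\ge1+4\mathcal E(3/4)>3.62,$$
and no key distribution reaches the rate $3$ with one-bit inputs.

### B. Key Lemmas

The first lemma extracts a sharing from an arbitrary scheme. Its chain rule follows the order used in [4], [1].

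**Lemma 1.** Fix $j_0\in\overline{\mathcal S}$ and let $J=(X_{\overline{\mathcal S}},W_{\overline{\mathcal S}\setminus\{j_0\}})$. Every scheme for a fractional instance has the following properties.

1. $X_{\overline{\mathcal S}}$ is independent of $W_{\overline{\mathcal S}}$ and has entropy at least $a^*\ell$.
2. Given any value of $J$, the keys $Z_{[n]}$ form an $\mathcal A$-sharing of $W_{j_0}$.
3. $H(Z_\Sigma)\ge(a^*-1)\ell+H(Z_{[n]}\mid J)$.

*Proof.* Let $S$ be a security set and $C$ a coalition disjoint from it. Since $S\cup C\ne[K]$, the inputs $W_S$ are independent of $(W_\Sigma,W_C,Z_C)$. Together with (2), this gives
$$W_S\text{ is independent of }(X,W_\Sigma,W_C,Z_C).\tag{5}$$

We claim that for each $A\in\mathcal A$,
$$W_{\overline{\mathcal S}}\text{ is independent of }(X,Z_A).\tag{6}$$
Write $\overline{\mathcal S}\cup A=S\cup C$ with $S\cap C=\emptyset$. Then $C$ contains $A$ and $\overline{\mathcal S}\setminus\mathcal S_0$. Expand $H(W_{\overline{\mathcal S}}\mid X,Z_A)$ in the following order.

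- First take each $j\in\overline{\mathcal S}\setminus\mathcal S_0$. Write $[K]\setminus\{j\}=S'\cup C'$ disjointly. We may assume $S'\neq\emptyset$, since otherwise one member of $\mathcal S_0$ can be moved from $C'$ to $S'$. By (5), $W_j=W_\Sigma-\sum_{k\in S'\cup C'}W_k$ is uniform given $(X,W_{C'},Z_{C'})$. The set $C'$ contains every user outside $\mathcal S_0\cup\{j\}$, so this term equals $\ell$.
- Next take each $j\in C\cap\mathcal S_0$. Apply (5) to $\{j\}$ and $C\setminus\{j\}$, or to any other singleton if $C=\{j\}$. This term also equals $\ell$.
- Finally, $W_S$ contributes $|S|\ell$ by (5).

The total is $a^*\ell$, which proves (6).

For each key value, every encoder is injective, since otherwise another user could not decode. Thus $H(X_{\overline{\mathcal S}})\ge H(X_{\overline{\mathcal S}}\mid Z_\Sigma)=a^*\ell$. With (6), this proves the first property.

From $Z_{[n]}$ one can compute the messages that the helpers would send on zero inputs. Running a helper's decoder on these messages and $X_{\overline{\mathcal S}}$ yields $\sum_{k\in\overline{\mathcal S}}W_k$. So $(J,Z_{[n]})$ determines $W_{j_0}$. With (6), this proves the second property. The third follows from
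$$H(Z_\Sigma)\ge H(X_{\overline{\mathcal S}},Z_{[n]}\mid W_{\overline{\mathcal S}})\ge a^*\ell+H(Z_{[n]}\mid J,W_{j_0})=(a^*-1)\ell+H(Z_{[n]}\mid J).\qquad∎$$

**Lemma 2.** In an $\mathcal A$-sharing, $Y$ takes at least $2^{t^*}$ values given any value $v$ of $V$.

*Proof.* Suppose it takes fewer. Starting from this conditional support, repeatedly choose a nonconstant coordinate and keep the points that have its least frequent value. Each step at least halves the set. After fixing a set $B$ of at most $t^*-1$ coordinates, a single point $y$ remains. Thus
$$\Pr[Y_k=y_k\mid Y_B=y_B,V=v]=1\quad\text{for all }k.$$
Each $B\cup\{k\}$ is exposed. Hence, under every other value of $V$, the event $Y_B=y_B$ has positive probability and the same equalities hold. So $y$ occurs under every secret, a contradiction. ∎

We now build the main tool. It is a procedure that guesses the shares one at a time, with complex weights in place of probabilities. Each dependence on an actual share carries a power of a variable $z$.

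For $\rho\in[0,1)$, put
$$m_\rho(z)=\frac{z+\rho}{1+\rho z},\qquad \alpha_\rho(z)=\frac{\rho(1-z)^2}{(1-\rho z)^2},\qquad \omega_\rho(z)=\frac{(1-\rho)^2z}{(1-\rho z)^2}.$$
Also put $m_1=\alpha_1=1$ and $\omega_1=0$. For $|z|\le1$,
$$|m_\rho(z)|\le1,\qquad|\alpha_\rho(z)|+|\omega_\rho(z)|\le1.\tag{7}$$
The first bound is the usual one for an automorphism of the disc. The second holds because
$$|1-\rho z|^2-\rho|1-z|^2=(1-\rho)(1-\rho|z|^2)\ge(1-\rho)^2 .$$
Write $\kappa=(1-\rho)/(1+\rho)$. For $\rho<1$, the function $\alpha_\rho$ vanishes to second order at $1$, and
$$m_\rho(1)=\omega_\rho(1)=1,\qquad m_\rho'(1)=\kappa,\qquad\omega_\rho'(1)=1/\kappa.\tag{8}$$

Let $Y$ be an $\mathcal A$-sharing. For each prefix $y_{<k}$, let $\hat y$ be a most likely value of $Y_k$ given $Y_{<k}=y_{<k}$, and let $p$ be the conditional probability that $Y_k\ne\hat y$. Choose for this prefix any $\kappa\in[0,1]$, subject to $\kappa>0$ when $p>0$. This fixes $\rho$. For prefixes of probability zero, make arbitrary choices. Define
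$$\psi_z(y_k\mid Y_k;y_{<k})=\begin{cases}m_\rho(z),&y_k=\hat y=Y_k,\\ \alpha_\rho(z),&y_k=\hat y\ne Y_k,\\ \omega_\rho(z),&y_k=Y_k\ne\hat y,\\ 0,&\text{otherwise.}\end{cases}$$
Given positive integers $c_1,\dots,c_n$, put
$$\Psi_z(y\mid Y)=\prod_{k=1}^n\psi_{z^{c_k}}(y_k\mid Y_k;y_{<k}),\qquad\tau=\min_{B\notin\mathcal A}c(B).$$

**Lemma 3.** For $z\in[0,1]$,
$$\mathbb E\,\Psi_z(Y\mid Y)\le\frac1Q+\Big(1-\frac1Q\Big)z^\tau.\tag{9}$$
Moreover,
$$\frac{d}{dz}\,\mathbb E\,\Psi_z(Y\mid Y)\Big|_{z=1}\ge\tau.\tag{10}$$

*Proof.* Write $V=f(Y)$ and extend $f$ arbitrarily to the product of the share alphabets. Define
$$G(z)=\frac Q{Q-1}\sum_y\mathbb E\Big[\Big(\mathbf 1\{V=f(y)\}-\frac1Q\Big)\Psi_z(y\mid Y)\Big].$$
This function is analytic near the closed unit disc. Summing over $y_n,\dots,y_1$ in turn and using (7) gives $\sum_y|\Psi_z(y\mid Y)|\le1$. Hence $|G|\le1$ on the disc.

At $z=0$, the $k$th factor equals $\rho\,\mathbf 1\{y_k=\hat y\}$, which does not involve $Y_k$. For fixed $y$, the factor is therefore a constant plus $z^{c_k}$ times an analytic function that depends on $Y$ only through $Y_k$. Expanding the product gives
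$$\Psi_z(y\mid Y)=\sum_{B\subseteq[n]}z^{c(B)}R_B(z;y,Y_B)$$
with each $R_B$ analytic in $z$. If $B\in\mathcal A$, then $V$ is uniform and independent of $Y_B$, so this term contributes nothing to $G$. Thus $G$ vanishes to order at least $\tau$ at $0$. The Schwarz lemma gives
$$|G(z)|\le|z|^\tau.\tag{11}$$

For $z\in[0,1]$ all weights are nonnegative, so $(1-1/Q)G(z)\ge\mathbb E\Psi_z(Y\mid Y)-1/Q$. This proves (9).

If $y\ne Y$, consider the first coordinate where they differ. Its factor is either $0$ or $\alpha_\rho(z^{c_k})$ with $\rho<1$. Hence
$$G(z)=\mathbb E\Psi_z(Y\mid Y)+O\big((1-z)^2\big),$$
and $G(1)=1$ by (8). By (11), $G'(1)\ge\lim_{z\uparrow1}(1-z^\tau)/(1-z)=\tau$, which is (10). ∎

**Lemma 4.** Every $\mathcal A$-sharing has $H(Y)\ge e^*$. In particular, for threshold $t$,
$$H(Y)\ge n\,\mathcal E\big((t+1)/n\big).$$

*Proof.* At each prefix, put $\bar p=\min(p,1/2)$ and $\kappa=\sqrt{\bar p/(1-\bar p)}$. Then
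$$(1-p)\kappa+p/\kappa=2\sqrt{\bar p(1-\bar p)},$$
where the term $p/\kappa$ is absent if $p=0$. Let $x_k$ be the average of this quantity over $Y_{<k}$. By (8) and (10),
$$c\cdot x\ge\min_{B\notin\mathcal A}c(B)$$
for all positive integer vectors $c$. Scaling and continuity extend this to all $c\ge0$. By the separation theorem, $x\in\mathcal P+\mathbb R_{\ge0}^n$. Since $\mathcal E$ is increasing, $F(x)\ge e^*$.

Given the prefix, $Y_k$ has entropy at least $h(\bar p)$. For $p\le1/2$, this follows by considering the event $Y_k\ne\hat y$. For $p>1/2$, every value has probability below $1/2$, so the entropy is at least $1$. Finally $h(\bar p)=\mathcal E\big(2\sqrt{\bar p(1-\bar p)}\big)$, so convexity gives $H(Y_k\mid Y_{<k})\ge\mathcal E(x_k)$. Sum over $k$. ∎

### C. Converse Proof of Theorems 1 and 2

Condition on $W_{\overline{\mathcal S}}=0$, which does not change the law of $Z_\Sigma$. Then $X_{\overline{\mathcal S}}$ is a function of $Z_\Sigma$, and by Lemma 1 it takes at least $Q^{a^*}$ values. By Lemmas 1 and 2, each of these values comes from at least $2^{t^*}$ source keys. Hence $H_0^*\ge a^*\ell+t^*$.

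Theorem 2(a) follows from Lemmas 1 and 4. ∎

### D. Converse Proof of Theorem 3

By Lemma 1, it suffices to show that $H(Y)=\Omega(\Phi)$ for every sharing with threshold $t$. We treat the terms of $\Phi$ separately. Clearly $H(Y)\ge\ell$.

**The term $\log t$.** By Markov's inequality, the points of probability at least $2^{-3H(Y)}$ have total probability at least $2/3$. Suppose there are at most $t+1$ of them. Then some $t$ coordinates distinguish them all, since we can keep adding a coordinate that separates two points not yet separated. These coordinates predict $V$ with probability at least $2/3>1/Q$, which is impossible. Hence $H(Y)\ge\frac13\log(t+2)$.

**The last term.** Put $\zeta=\ell n/t^2$. If $\zeta\le1$, then $\log(1+\zeta)\ge\zeta$, so the last term is at most $(t^2/n)\log(n/t)$. By Lemma 4 and (4), this is at most $2H(Y)$.

Now let $\zeta>1$. Since $\log(n/t)=\log\zeta+\log(t/\ell)$, the last term is at most
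$$\ell+\frac{\ell\log(t/\ell)}{\log(1+\zeta)}.$$
This is at most $2\ell$ when $t\le2\ell$, so assume that $\delta=\ell/t<1/2$.

Apply (9) with $c=\mathbf 1$ and $z=e^{-\delta}$, taking $p'=\min(p,\delta)$ and $\kappa=p'/\delta$ at each prefix. Then $z^{t+1}\le1/Q$. For integers $Q\ge2$, we have $2/Q-1/Q^2\le Q^{-2/5}\le e^{-\ell/4}$. Jensen's inequality gives
$$\mathbb E[-\ln\Psi_z(Y\mid Y)]\ge\ell/4.\tag{12}$$

On $(0,1]$ we have $zm_\rho'(z)/m_\rho(z)\le\kappa$, because $(z+\rho)(1+\rho z)\ge z(1+\rho)^2$. Therefore, at $z=e^{-\delta}$ and for $\kappa>0$,
$$-\ln m_\rho(z)\le\kappa\delta,\qquad-\ln\omega_\rho(z)\le\delta+2\ln(1+\delta/\kappa).$$
If $p\ge\delta$, both quantities equal $\delta$. If $p=0$, the factor is $1$. In every case, a coordinate contributes at most $2p'+2p'\ln(1+\delta^2/p')$ to (12), given its prefix.

Let $w$ be the sum over coordinates of the expected values of $p'$. By concavity and $n\delta^2=\ell\zeta$,
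$$\ell/4\le2w+2w\ln(1+\ell\zeta/w).$$
So $r=\ell/w$ satisfies $r/8\le1+\ln(1+\zeta)+\ln(1+r)$. Since $\ln(1+r)\le r/16+2$, we get $r\le64\log(1+\zeta)$.

Given its prefix, each $Y_k$ has entropy at least $h(p')\ge p'\log(1/\delta)$. Hence
$$H(Y)\ge w\log\frac t\ell\ge\frac{\ell\log(t/\ell)}{64\log(1+\zeta)}.\qquad∎$$

## V. Achievability Proofs

All our schemes have the same form. Take an additive $\mathcal A$-sharing $Y$ of $V$, and give helper $k$ the key $Z_k=Y_k$. Choose $Z_{\overline{\mathcal S}}$ uniformly subject to $\sum_{k\in\overline{\mathcal S}}Z_k=-V$, and let $Z_\Sigma=Z_{[K]}$. Each user sends $X_k=W_k+Z_k$.

The keys sum to zero, so (1) holds. The key entropy is
$$H(Z_\Sigma)=(a^*-1)\ell+H(Y).\tag{13}$$
Security is proved in Section V-D. It remains to construct $Y$.

### A. Achievable Scheme for Theorem 1

Choose $B\notin\mathcal A$ with $|B|=t^*+1$. Give its members independent uniform bits, and give the other helpers zero. Every exposed set misses a member of $B$, so this is an additive sharing. The source key amounts to $a^*+t^*$ uniform bits. In Example 1 this is four bits. ∎

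### B. Achievable Scheme for Theorem 2(b)

Choose $\eta\in(0,1)$ with $\mathcal E(\sqrt{1-\eta})\ge1/(1+\epsilon)$. Raise to $1$ every $x_k$ with $x_k^2>1-\eta$. This preserves the hypothesis and multiplies $F(x)$ by at most $1+\epsilon$. Now each $s_k=\sqrt{1-x_k^2}$ is either $0$ or at least $\sqrt\eta$.

Let $\pi$ be the law of independent signs $\xi_k\in\{\pm1\}$ with means $x_k$. Put
$$\Lambda=\sum_k\beta_k(\xi_k-x_k),\qquad\sigma^2=\mathbb E\Lambda^2=\sum_k\beta_k^2s_k^2 .$$
Let $g=\max(\Lambda,0)$ if $\sigma>0$, and $g=1$ otherwise. Put $\gamma=(\mathbb Eg^2)^{1/2}$ and $\phi=\sqrt\pi\,g/\gamma$. Define $Y\in\{0,1\}^n$ by
$$\Pr[Y=y]=2^{-n}\Big(\sum_\xi\phi(\xi)\prod_k\xi_k^{y_k}\Big)^2 .$$
Let $\xi^D$ denote $\xi$ with the signs in $D$ flipped. Expanding the square gives
$$\mathbb E(-1)^{\sum_{k\in D}Y_k}=\sum_\xi\phi(\xi)\phi(\xi^D).\tag{14}$$
The case $D=\emptyset$ shows that the probabilities sum to one.

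**Privacy.** On the support of $\phi$ we have $\beta\cdot\xi\ge\beta\cdot x$. If $D=[n]\setminus A$ with $A\in\mathcal A$, then
$$\beta\cdot\xi+\beta\cdot\xi^D\le2\beta(A)<2\beta\cdot x,$$
so (14) vanishes. With $V=\sum_kY_k$, this says that $\mathbb E(-1)^{V+\sum_{k\in A}Y_k}=0$ for all $A\in\mathcal A$. Since $\mathcal A$ is closed under subsets, $V$ is uniform and independent of each $Y_A$.

**Entropy.** Fix $k$. Let $g_\pm$ be $g$ with $\xi_k$ set to $\pm1$, and put $d=g_+-g_-\in[0,2\beta_k]$. For $D=\{k\}$, the right side of (14) is $s_k\mathbb E[g_+g_-]/\gamma^2$. Hence $\Pr[Y_k=1]=(1-s_k)/2+\delta_k$, where
$$\delta_k=\frac{s_k}{2\gamma^2}\,\mathbb E[g^2-g_+g_-]=\frac{s_k}{2\gamma^2}\,\mathbb E\Big[\frac{1+x_k}2d^2+x_kd\,g_-\Big].$$
If $\sigma=0$, every $\delta_k$ is zero. Otherwise, $g_-\le g$ gives
$$0\le\delta_k\le\frac{2s_k\beta_k^2}{\gamma^2}+\frac{s_k\beta_kx_k}\gamma.\tag{15}$$

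We next bound $\gamma$ from below. Since $\mathbb E(\xi_k-x_k)^4\le4s_k^2\le4s_k^4/\eta$, we have $\mathbb E\Lambda^4\le7\sigma^4/\eta$. Hölder's inequality gives
$$\gamma\ge\mathbb Eg=\tfrac12\mathbb E|\Lambda|\ge\frac{\sigma^3}{2\sqrt{\mathbb E\Lambda^4}}\ge\frac{\sigma\sqrt\eta}6 .$$
Sum (15) and apply the Cauchy–Schwarz inequality to obtain
$$\Delta:=\sum_k\delta_k\le72\eta^{-3/2}+6\eta^{-1/2}\|x\|_2 .$$
Only coordinates with $s_k>0$ contribute, so $\|x\|_2$ may be taken before rounding.

By concavity of $h$, any $n$ numbers $\delta_k\in[0,1]$ with sum $\Delta$ satisfy
$$\sum_kh(\delta_k)\le\Delta\log(en/\Delta)\le\Delta\log(en)+1.\tag{16}$$
Since $h$ is also subadditive,
$$H(Y)\le\sum_kh\Big(\frac{1-s_k}2+\delta_k\Big)\le F(x)+\Delta\log(en)+1 .$$
With (13), this proves Theorem 2(b). ∎

### C. Achievable Scheme for Theorem 3

Identify the additive group of $\mathbb F_q^L$ with $\mathbb F_2^\ell$. We build a sparse sharing of one bit, extend it to a short symbol, and concatenate the result with a linear code. Write $|\mathbf e|$ for Hamming weight.

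**Lemma 5.** Let $D$ be an odd positive integer, $r\ge1$ an integer and $N=3Dr^2$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^N$, supported on even and odd weights respectively, that have the same marginal on any $r$ coordinates and satisfy
$$0<\mu_0(\mathbf e\ne0)\le7/D,\qquad\mathbb E_{\mu_0}|\mathbf e|\le15 .$$

*Proof.* Let $I=\{0,1,2D\}\cup\{3Dj^2:1\le j\le r\}$, and put $\chi(i)=\prod_{i'\in I\setminus\{i\}}|i-i'|^{-1}$. Consecutive elements of $I$ have opposite parity. The divided difference formula therefore gives
$$\sum_{i\in I}(-1)^i\chi(i)f(i)=0$$
for every polynomial $f$ of degree at most $r+1$.

To sample $\mu_b$, choose $i\equiv b\pmod2$ with probability proportional to $\chi(i)$, and then choose a uniform vector of weight $i$. The two normalizing constants are equal, by the case $f=1$. The probability of any pattern on $r$ coordinates is a polynomial in $i$ of degree at most $r$, so the marginals agree.

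For $i\ne0$, we have $\chi(i)/\chi(0)=\prod_{i'\ne0,i}i'/|i-i'|$. We also have
$$\prod_{j=1}^r\frac{3j^2}{3j^2-2}\le3\prod_{j\ge2}\frac{j^2}{j^2-1}=6,\qquad \prod_{j\le r,\ j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2(r!)^2}{(r-k)!\,(r+k)!}\le2 .$$
It follows that
$$\frac{\chi(2D)}{\chi(0)}\le\frac6D,\qquad\frac{\chi(3Dk^2)}{\chi(0)}\le\frac1{3Dk^2-1}\cdot\frac2{3k^2-2}\cdot2\le\frac2{Dk^4}.$$
Summing over the even elements of $I$ gives both bounds. ∎

Sharing $\lambda$ bits separately would multiply the entropy by $\lambda$. The next lemma pays only an additive $O(\lambda)$.

**Lemma 6.** For integers $\lambda,r\ge1$, there are $N\le108\cdot2^\lambda r^2$ and, for each $v\in\mathbb F_2^\lambda$, a distribution on $(\mathbb F_2^\lambda)^N$ with the following properties. The coordinates sum to $v$. The law of any $r$ coordinates does not depend on $v$. The entropy is $O(\lambda+\log r)$.

*Proof.* Put $M=2^\lambda$ and apply Lemma 5 with $D=35M+1$. Let $\epsilon_0=\mu_0(\mathbf e\ne0)$, and let $\nu$ be $\mu_0$ conditioned on $\mathbf e\ne0$. Then
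$$\epsilon_0\le\frac1{5M},\qquad\epsilon_0\,\mathbb E_\nu|\mathbf e|\le15,\qquad\eta_0:=\frac{\epsilon_0}{1-\epsilon_0}\le\frac1{4M}.$$

Take variables $\mathsf x_a$ for $a\in\mathbb F_2^\lambda$, and let $\bar{\mathsf x}$ be their average. Define
$$P_v=\frac1M\sum_a(1+\eta_0\mathsf x_a)(1+\eta_0\mathsf x_{v+a})-1,\qquad P=2\eta_0\bar{\mathsf x}+\eta_0^2M\bar{\mathsf x}^2 .$$
Both $P_v$ and $P-P_v$ have nonnegative coefficients, and $P(\mathbf 1)\le9/32$. So the series
$$\Gamma_v=\frac1{(1-P)(1+P_v)}=\Big(1+\frac{P-P_v}{1-P}\Big)\frac1{1-P_v^2}$$
has nonnegative coefficients and converges at $\mathbf 1$. Let $\mathcal D$ be a random finite multiset of elements of $\mathbb F_2^\lambda$ with probability generating function $\Gamma_v/\Gamma_v(\mathbf 1)$.

Independently, draw a uniform $a\in\mathbb F_2^\lambda$, vectors $\mathbf e',\mathbf e''\sim\mu_1$, and a vector $\mathbf e^{(b)}\sim\nu$ for each occurrence of an element $b$ in $\mathcal D$. Output
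$$a\,\mathbf e'+(v+a)\,\mathbf e''+\sum_{b\in\mathcal D}b\,\mathbf e^{(b)} .$$
The vectors $\mathbf e',\mathbf e''$ have odd weight and the others have even weight, so the coordinates sum to $v$.

On any $r$ coordinates, we may replace $\mu_1$ by $\mu_0$ without changing the law. Each of $\mathbf e',\mathbf e''$ is then zero with probability $1-\epsilon_0$ and otherwise has law $\nu$. These coordinates are therefore distributed as those of $\sum_{b\in\mathcal D'}b\,\mathbf e^{(b)}$, where $\mathcal D'$ has generating function proportional to
$$(1+P_v)\,\Gamma_v=\frac1{1-P}.$$
This does not depend on $v$.

Finally,
$$\mathbb E|\mathcal D'|=\frac{2\eta_0+2\eta_0^2M}{1-P(\mathbf 1)}\le4\epsilon_0 .$$
Since $r\ge1$, the law of each single coordinate can be computed from $\mathcal D'$. The expected number of nonzero coordinates is thus at most $4\epsilon_0\mathbb E_\nu|\mathbf e|\le60$. By (16), the entropy is at most $60\lambda+60\log(eN)+1$. ∎

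**Lemma 7.** Let $w\ge1$ be an integer and $\lambda=\lceil\ell/w\rceil+2$. There are $2w$ binary $\ell\times\lambda$ matrices $G_i$ such that any $w$ of them together have rank $\ell$.

*Proof.* Choose them uniformly. A fixed nonzero row vector annihilates $w$ given matrices with probability $2^{-\lambda w}$. The failure probability is less than $2^{2w}2^\ell2^{-\lambda w}\le1$. ∎

Consequently, if $v_1,\dots,v_{2w}\in\mathbb F_2^\lambda$ are independent and uniform, then $V=\sum_iG_iv_i$ is uniform and independent of any $w$ of them.

We now choose the parameters. With $\zeta=\ell n/t^2$, put
$$w_0=\frac\ell{\log(1+\zeta)},\qquad w=\lceil3000\,w_0\rceil .$$
Then $\Phi=\ell+\log t+w_0\log(n/t)$, and $\log(n/t)\ge1$.

**Case $w>t$.** Apply Lemma 7 with $t$ in place of $w$, and give $G_iv_i$ to helper $i$ for $i\le2t\le n$. The other helpers receive zero. The entropy is at most $2\ell+6t=O(\ell+w_0)=O(\Phi)$.

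**Case $w\le t$.** Put $r=\lfloor t/w\rfloor$ and take $\lambda$ from Lemma 7. Share each $v_i$ independently on its own group of $N$ helpers by Lemma 6, and multiply the shares of group $i$ by $G_i$. The other helpers receive zero. The shares sum to $V$.

There are enough helpers. Indeed, $2^{\ell/w}\le\sqrt{1+\zeta}$ and $\sqrt{1+\zeta}\,\ln(1+\zeta)\le\zeta$, so
$$2wN\le1728\cdot2^{\ell/w}\,\frac{t^2}w\le\frac{1728}{3000}\cdot\frac{\sqrt{1+\zeta}\,\log(1+\zeta)}\zeta\;n\le n .$$

A set of $t$ helpers has more than $r$ members in fewer than $w$ groups. Its shares in every other group are independent of that group's symbol $v_i$. By Lemma 7, its shares are independent of $V$.

The entropy is $O(w\lambda+w\log r)=O(\ell+w\log(2r))$. Since $w_0\ge(t^2/n)\ln2$, we have $w\ge t^2/n$, and so $r\le\min(t,n/t)$. Therefore
$$w\log(2r)\le\log(2t)+3000\,w_0\log(2n/t)=O(\Phi).$$
With (13), this proves the upper bound in Theorem 3. ∎

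### D. Proof of Security

Fix a security set $S$ and a coalition $C$. We may assume that they are disjoint. Put $U=S\cup C$.

We first show that $Z_{U\cap\overline{\mathcal S}}$ is uniform and independent of $Z_{U\setminus\overline{\mathcal S}}$. If $\overline{\mathcal S}\not\subseteq U$, this holds because any $a^*-1$ keys in $\overline{\mathcal S}$ are jointly uniform and independent of $Y$. If $\overline{\mathcal S}\subseteq U$, then $A=U\setminus\overline{\mathcal S}$ is exposed. Given $Y_A$, the secret $V$ is uniform, and hence so is $Z_{\overline{\mathcal S}}$. In both cases, it follows that $Z_S$ is uniform and independent of $Z_C$.

Now condition on $(W_S,W_\Sigma,W_C,Z_C)$. The messages $X_C$ are fixed by $(W_C,Z_C)$, and $X_S$ is uniform. The set $[K]\setminus U$ is nonempty. Even given all keys, its inputs are uniform subject to their sum. Its messages are therefore uniform subject to having sum $W_\Sigma-\sum_{k\in U}X_k$. This conditional law of $X$ does not depend on $W_S$, which proves (2). ∎

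## VI. Discussion

For short inputs, the fractional rate of [1] gives way to two different costs. At one bit, key length is governed by the integer program. Key entropy is bounded below by a convex program over its hull, and this bound is asymptotically exact for weighted thresholds whenever $e^*/\log^2n\to\infty$. For $t=\lfloor\sqrt n\rfloor$, bounded $a^*$ and characteristic two, Theorem 3 shows that entropy comes within a constant factor of the rate of [1] exactly when $\ell=n^{\Omega(1)}$. The bounds on $H(Y)$ in Section IV also apply to the joint share entropy of any perfectly private secret sharing scheme with a uniform secret.

We have not determined the leading constant for longer inputs or for $t=O(\sqrt n)$, and our upper bounds require characteristic two. For general exposed families, the bounds in Theorem 2(a) and (b) are not shown to match.
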